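# Arctangent Envelopes versus Matrix Minors in the AC Optimal Power Flow Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The cycle conditions of alternating current optimal power flow (AC OPF) can be written with $2\times2$ minors of the voltage matrix or with arctangent equations. The two descriptions agree on networks whose cycles are generated by 3- and 4-cycles. We ask how much convexification of the minors is needed to recover the four linear inequalities per line that envelop the arctangent. On planar $n$-bus networks whose bounded faces are 3- or 4-cycles, we show that the required order of the moment hierarchy is $\Theta(\log n)$ in the worst case. Without planarity, order $\Omega((n/\log n)^{1/3})$ can be necessary, even at bounded degree. On the instances behind both lower bounds, the second-order cone programming (SOCP) relaxation with arctangent envelopes has an arbitrarily small optimality gap. The moment relaxation has a gap arbitrarily close to 100%, even after the joint convex hulls of the minors are added. Spatial branching needs exponentially many nodes to compensate for the missing envelopes.

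## 1 Introduction

### 1.1 Approaches to convexifying the cycle conditions

The basic SOCP relaxation of AC OPF ignores the requirement that angle differences cancel around cycles. There are two main ways to restore it; see [1] for a recent survey.

The first is algebraic. Kocuk, Dey and Sun [2] replace the rank constraint by the vanishing of edge, 3-cycle and 4-cycle minors. They convexify these with McCormick inequalities, discretization and semidefinite programming (SDP) cuts. Lasserre's moment hierarchy [3] is a systematic continuation of this approach, and its low orders solve many test cases [4, 5].

The second introduces bus angles and relaxes the equation $\theta_j-\theta_i=\arctan(s_{ij}/c_{ij})$ on each line [6, 7]. In [2], this equation is presented as an equivalent alternative to the 3- and 4-cycle minors, and the branch-and-cut method uses relaxations of both. This raises a question. If the two descriptions are equivalent, does a sufficiently good convexification of the minors make the arctangent envelopes redundant?

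The comparisons we know concern the first order of the hierarchy. The standard SDP relaxation is incomparable with the arctangent relaxation [7] and with the related QC relaxation [8]. It is also noted in [7] that NP-hardness stands in the way of exactness at a fixed order. That argument says nothing about matching another tractable relaxation.

### 1.2 Our contributions

We show that no fixed order makes the envelopes redundant, and we quantify the order required.

1. Order $O(\log A)$ recovers the envelopes to any fixed accuracy, where $A$ measures how many short cycles are needed to fill a cycle. This is $O(\log n)$ on planar networks with short faces.
2. The planar bound is tight. On general networks of bounded degree, order $\Omega((n/\log n)^{1/3})$ can be necessary to prove even a small fraction of the arctangent bound.
3. At any fixed order, spatial branch-and-cut without the envelopes can need $2^{\Omega(n)}$ leaves on planar instances that the envelopes settle at the root.

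The lower bounds make the relaxation accept a loop flow with nonzero winding number [9] in a network that cannot carry one. The nonplanar construction adapts the parity argument of Grigoriev and Schoenebeck [10, 11]. It also uses two ideas of Raghavendra and Weitz [12]: a chain of hard instances can amplify a tiny inconsistency, and a rich feasible set limits the coefficients of certificates. Earlier sum-of-squares lower bounds from complexes [13, 14] rely on nontrivial cohomology over $\mathbb F_2$. Our complexes have trivial first homology, and a standard convex relaxation proves the inequality that the hierarchy misses.

Section 2 defines the relaxations. Sections 3 and 4 give the upper and lower bounds, Section 5 treats branching, and Section 6 concludes. Two proofs are deferred to the appendices.

## 2 AC Optimal Power Flow Problem

### 2.1 Minor and arctangent formulations

Let $(\mathcal B,\mathcal L)$ be a connected network with $n$ buses and voltages $V_i=e_i+\mathrm i f_i$. Write
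$$Z_{ij}=\overline{V_i}\,V_j=c_{ij}+\mathrm i s_{ij}.$$
Given admittances $G_{ij}+\mathrm iB_{ij}$ and loads $p^d,q^d$, generation is determined by
$$p_i^g=p_i^d+\sum_j(G_{ij}c_{ij}-B_{ij}s_{ij}),\qquad q_i^g=q_i^d-\sum_j(B_{ij}c_{ij}+G_{ij}s_{ij}),$$
where $j$ runs over $i$ and its neighbors. AC OPF minimizes generation cost subject to limits on generation, line flows and voltage magnitudes. As in [2], each line also has angle bounds in $(-\pi/2,\pi/2)$ and a box with $\underline c_{ij}>0$. These confine $(c_{ij},s_{ij})$ to the polygon
$$\mathcal P_{ij}=\{(c,s)\in[\underline c_{ij},\overline c_{ij}]\times[\underline s_{ij},\overline s_{ij}]:\ c\tan\underline\theta_{ij}\le s\le c\tan\overline\theta_{ij}\}.$$
We denote the optimal value by $z_{\rm OPF}$.

The minor equations are
$$Z_{ij}Z_{kl}=Z_{il}Z_{kj}.\tag{1}$$
Distinct indices give a 4-cycle minor, $l=i$ gives a 3-cycle minor, and $(k,l)=(j,i)$ gives an edge minor. The arctangent equations ask for $\theta\in\mathbb R^{\mathcal B}$ with
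$$\theta_j-\theta_i=\arctan(s_{ij}/c_{ij}),\qquad (i,j)\in\mathcal L.\tag{2}$$

**Definition 2.1.** A network is *tiled* if the signed incidence vector of every cycle is a real combination of those of 3- and 4-cycles. Its *filling area* is the least $A\ge1$ such that the coefficients can always be chosen with absolute sum at most $A$.

At a feasible point, the angles around a 3- or 4-cycle sum to a multiple of $2\pi$ of absolute value below $2\pi$, hence to zero. So on a tiled network (2) is solvable at every feasible point, and the two formulations describe the same problem.

### 2.2 The two relaxations

An *arctangent envelope* [2] starts from the affine function that agrees with $\arctan(s/c)$ at three corners of the box. It is shifted by the least amount that makes it an upper bound, or a lower bound, on $\mathcal P_{ij}$. Each line receives two upper and two lower bounds on $\theta_j-\theta_i$ in this way.

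The *arctangent relaxation* consists of the operating limits and boxes in the variables $(c,s)$, the cones $c_{ij}^2+s_{ij}^2\le c_{ii}c_{jj}$, the envelopes, and the linear angle bounds. Its value is $z_{\rm AT}$.

The *moment relaxation of order $d$* optimizes over linear functionals $\Phi$ on real polynomials in $(e,f)$ of degree at most $2d$. It requires
$$\Phi(1)=1,\qquad \Phi(p^2)\ge0,\qquad \Phi(gp^2)\ge0$$
whenever the degrees permit. Here $g\ge0$ ranges over the constraints, including those defining $\mathcal P_{ij}$. We extend $\Phi$ complex-linearly. Since (1) is an identity in $(e,f)$, this relaxation enforces all polynomial multiples of the minors up to degree $2d$.

## 3 Deriving the Envelopes from the Minors

Suppose that, for some $\rho<1$, every line box and every interval for $c_{ii}$ lies in the disc $|z-1|\le\rho$. For example, $\rho=0.7$ covers voltages within 10% of nominal and angles within $30^\circ$.

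**Theorem 3.1.** *Let the network be tiled, let $0<\epsilon<1$, and let $\Phi$ be feasible for the moment relaxation of order*
$$d\ge d_0+K\log(A/\epsilon).$$
*Then there is $\theta$ such that $(\Phi(c),\Phi(s),\theta)$ violates each envelope and angle bound by at most $\epsilon$. Here $K$ depends only on $\rho$, and $d_0$ is the maximum over lines of a number depending only on $\rho$, $\epsilon$ and the bounds of that line.*

*Proof.* Let $x=Z_{ij}-1$, where $(i,j)$ is a line or $i=j$. We first show that $\rho^2-|x|^2$ has a certificate of degree three in $(c,s)$.

Let $g,g'$ be the slacks of the two bounds on a variable, so that $g+g'$ is constant. If this constant is positive, then $(g+g')gg'=g^2g'+g'^2g$ certifies $gg'\ge0$. If it is zero, use $4gg'=g(1+g')^2+g'(1-g')^2$. Subtracting these products for $c$ and $s$ from $\rho^2-|x|^2$ leaves an affine function that is nonnegative at the corners of the box. By Farkas' lemma, it is a nonnegative combination of $1$ and the slacks.

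Thus $\Phi(|xp|^2)\le\rho^2\Phi(|p|^2)$ when $\deg p\le d-3$. Induction and Cauchy–Schwarz give
$$|\Phi(x_1\cdots x_j)|\le\rho^j\qquad(2j+1\le d)\tag{3}$$
for any factors of this form.

Put $\nu=\lfloor(d-5)/2\rfloor$. Let $T_\nu$ be the degree-$\nu$ Taylor polynomial of $\log(1+x)$, and set
$$\tau_{ij}=\operatorname{Im}\Phi\big(T_\nu(Z_{ij}-1)\big).$$
Then $\tau_{ji}=-\tau_{ij}$ and $\tau_{ii}=0$.

We next show that $\tau$ nearly cancels on short cycles. On the open unit polydisc in $\mathbb C^4$, define
$$\mu=(1+x_1)(1+x_2)-(1+x_3)(1+x_4),$$
$$S=\log(1+x_1)+\log(1+x_2)-\log(1+x_3)-\log(1+x_4).$$
We have $\mu=(1+x_3)(1+x_4)(e^S-1)$ and $|\operatorname{Im}S|<2\pi$. Hence $S=\mu h$ with $h$ holomorphic on the polydisc. Using subscripts for homogeneous parts,
$$\mu h_{\le\nu}-S_{\le\nu}=\mu_1h_\nu+\mu_2(h_{\nu-1}+h_\nu).\tag{4}$$

For a 3- or 4-cycle, substitute the four entries of (1) for $1+x_1,\dots,1+x_4$. Then $\mu$ vanishes identically, and $\operatorname{Im}\Phi(S_{\le\nu})$ is the sum of $\tau$ around the cycle. The Taylor series of $h$ converges absolutely at radius $\sqrt\rho$. So (3) and (4) bound this sum in absolute value by $K'\rho^{\nu/2}$, where $K'$ depends only on $\rho$.

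Choose $\theta$ with $\theta_j-\theta_i=\tau_{ij}$ on a spanning tree. Filling the fundamental cycles gives, for suitable $K$ and $d_0$,
$$|\theta_j-\theta_i-\tau_{ij}|\le AK'\rho^{\nu/2}\le\epsilon/4\qquad\text{on every line.}$$

Finally, let $g$ be an upper envelope or upper angle bound. Fix $\nu_0$ with $\rho^{\nu_0}/(1-\rho)\le\epsilon/4$. The polynomial $g-\operatorname{Im}T_{\nu_0}(c+\mathrm is-1)+\epsilon/2$ is positive on $\mathcal P_{ij}$. Putinar's theorem [15] states that a polynomial positive on a set defined by polynomial inequalities belongs to their quadratic module, provided the module contains a ball inequality. Ours contains $\rho^2-|x|^2$.

Take $d_0$ large enough to accommodate this two-variable certificate and to ensure $\nu\ge\nu_0$. Then (3) yields
$$\Phi(g)\ge\operatorname{Im}\Phi\big(T_{\nu_0}(Z_{ij}-1)\big)-\epsilon/2\ge\tau_{ij}-3\epsilon/4\ge\theta_j-\theta_i-\epsilon.$$
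Lower bounds are symmetric. ∎

**Corollary 3.1.** *Fix $\epsilon$ and a finite list of possible line bounds. Order $O(\log n)$ suffices on planar networks whose bounded faces are 3- or 4-cycles. Order $O(|\mathcal L|)$ suffices on all tiled networks.*

*Proof.* A planar cycle is the sum of the faces it encloses, so $A\le2n$. In general, choose a basis of 3- and 4-cycles. Each has Euclidean norm at most $2$, so Cramer's rule and Hadamard's inequality give $A\le|\mathcal L|^{3/2}2^{|\mathcal L|}$. ∎

## 4 Lower Bounds for Minor-based Relaxations

### 4.1 A strengthened relaxation

A *unit instance* has $|V_i|=1$, angle bounds $\pm\gamma$, and boxes $[\cos\gamma,1]\times[-\sin\gamma,\sin\gamma]$. Its generation and flow limits are wide enough to follow from $|c_{ij}|,|s_{ij}|\le1$.

On unit voltages, a polynomial has the form $P=\sum_{a\in\mathbb Z^{\mathcal B}}P_aV^a$. Its degree is the largest $|a|_1$ that occurs, and we put $\|P\|=\sum_a|P_a|$. The number of monomials of degree at most $D$ in $k$ voltages is at most $N(k,D)=\binom{2k+D}{D}$.

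An assignment $w$ of unit voltages to $W\subseteq\mathcal B$ is *admissible* if it obeys the bounds of all lines with both ends in $W$. Let $P^w$ be the result of substituting $w$ into $P$.

**Definition 4.1.** Let $\mathcal K_W$ consist of the functionals $P\mapsto\Psi(P^w)$ on polynomials of degree at most $2d$, where $w$ is admissible, $\Psi(1)=1$, and $\Psi$ is nonnegative on squares of real polynomials of degree at most $d$. Set
$$\mathcal R_d=\bigcap_{|W|\le d}\operatorname{conv}\mathcal K_W,\qquad z_d=\min_{\Phi\in\mathcal R_d}\Phi(\mathrm{cost}).$$

For $d\ge2$, every $\Phi\in\mathcal R_d$ is feasible for the moment relaxation of order $d$. Indeed, line constraints involve only two buses, and the generation limits follow linearly from $1\pm c_{ij}$ and $1\pm s_{ij}$, which are sums of squares.

Moreover, every principal submatrix of $\Phi(Z)$ on at most $d$ buses is a convex combination of admissible rank-one matrices. So $\mathcal R_d$ imposes the joint convex hull of all minors on those buses, including minors with artificial edges.

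**Theorem 4.1.** *For every $0<\epsilon<1$ there is $K$ such that, for each $d\ge2$, there are unit instances on tiled networks of bounded degree with $z_{\rm OPF}>0$ and*
$$z_{\rm AT}\ge(1-\epsilon)z_{\rm OPF},\qquad z_d\le\epsilon z_{\rm OPF}.$$
*The network can be chosen in either of two ways:*

1. *planar, with all bounded faces 4-cycles and at most $K^d$ buses;*
2. *with at most $Kd^3\log d$ buses.*

*The values of the bounds, susceptances, prices and loads depend only on $\epsilon$.*

The proof uses two tools. Call a real $P$ of degree at most $2d$ *certified by $W$* if, for every admissible $w$, the polynomial $P^w$ is a sum of squares of real polynomials of degree at most $d$.

**Proposition 4.1.** *If $\Phi(1)=1$ and $\Phi(P)\ge0$ whenever $P$ is certified by a set of at most $d$ buses, then $\Phi\in\mathcal R_d$.*

*Proof.* A functional nonnegative on squares satisfies $|\Psi(V^a)|\le\Psi(1)$ for $|a|_1\le2d$. Hence $\mathcal K_W$ is compact. If $\Phi\notin\operatorname{conv}\mathcal K_W$, separation gives $P$ with $\Phi(P)<0\le\Psi(P^w)$ for all $w$ and $\Psi$ as in Definition 4.1. The cone of sums of squares is closed, because the constant coefficient bounds the Gram matrix. By duality each $P^w$ lies in this cone. Thus $P$ is certified by $W$, a contradiction. ∎

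The second tool is a Remez-type inequality, proved in Appendix A.

**Proposition 4.2.** *Let $P$ have degree at most $D$ in $k$ unit voltages. If their phases are independent and uniform on intervals of length $\gamma/2$, where $\gamma\le1$, then*
$$\|P\|\le N(k,D)\,(60/\gamma)^{4D}\;\mathbb E|P|.$$

### 4.2 From square complexes to power networks

Both constructions start from a finite connected square complex with the following properties:

- Each square has four distinct corners. Parallel edges are allowed.
- Each vertex meets at most an absolute constant number of edges and squares.
- Every cycle is a combination of square boundaries.
- One cycle of two edges is distinguished and called the *port*.

**The network.** Fix a large integer $r$, and put $\gamma=36\pi/r$ and $m=2r$. Divide every edge into $r$ lines and every square into an $r\times r$ grid. Subdivision preserves homology, so the resulting network is tiled. Its degrees are bounded by an absolute constant $\Delta$. The port becomes a cycle $C$ with buses $0,\dots,m-1$, where bus $0$ is a vertex of the complex.

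**The instance.** All lines are lossless. The lines $(j,j+1)$ with $0\le j\le m-2$ have $B_{j,j+1}=1$, and all others have $B_{ij}=\gamma/(\Delta m^2)$. Generation of either sign is allowed at every bus. Its price is $m-1-j$ at bus $j$ of $C$ and zero elsewhere. The only load is $p^d_0=2\pi/(m-1)$.

Let $\sigma$ be the sum of $s_{j,j+1}$ around $C$. Each strong line contributes $-s_{j,j+1}$ to the cost. The coefficients of all other lines have absolute sum at most $\gamma$. Therefore
$$|\mathrm{cost}-(2\pi-\sigma)|\le2\gamma\qquad\text{whenever all }|s_{ij}|\le\gamma.\tag{5}$$
Choose $r$ so large that
$$\eta:=9\gamma+7m\gamma^3\le\epsilon .$$

**Proposition 4.3.** *Every point of the arctangent relaxation, and hence every feasible point, has cost within $\eta$ of $2\pi$.*

*Proof.* On the box, $|\arctan(s/c)-s|\le\max\{\tan\gamma-\sin\gamma,\ \gamma^3/3\}\le\gamma^3$. An affine interpolant at three corners therefore differs from $s$ by at most $3\gamma^3$ on the box, and its shift is at most $4\gamma^3$. The envelopes thus imply $|\theta_j-\theta_i-s_{ij}|\le7\gamma^3$. Summing around $C$ gives $|\sigma|\le7m\gamma^3$. Now apply (5). ∎

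**Definition 4.2.** A *vortex of order $d$* is a functional $\Phi\in\mathcal R_d$ with
$$\Phi(|V_0-1|^2)=0,\qquad \Phi(\sigma)\ge2\pi(1-\gamma)-m\gamma^3.$$

By (5), a vortex has cost at most $\eta$. The flat profile $V\equiv1$ is feasible with cost $2\pi$, so
$$2\pi-\eta\le z_{\rm AT}\le z_{\rm OPF}\le2\pi.$$
To prove Theorem 4.1, it therefore suffices to construct vortices on complexes of the stated sizes.

**Voltages from labels.** A *labeling* $\lambda$ assigns an integer in $[-9,9]$ to each oriented edge of the complex, and changes sign under reversal. We require the values $1$ and $0$ along the port. A square is *balanced* if its boundary labels sum to zero.

Define voltages $V(\lambda)$ as follows. The $j$-th bus along edge $e$ gets $\exp(2\pi\mathrm i\lambda_ej/r)$. In a balanced square, choose integers at the corners whose differences are the labels, interpolate them bilinearly to a function $\psi$, and use $\exp(2\pi\mathrm i\psi)$. In the interior of an unbalanced square, use $1$.

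Each voltage depends on at most four labels, $V_0=1$, and the angles around $C$ sum to $2\pi$. Every line has angle at most $18\pi/r=\gamma/2$ in absolute value, unless it runs through the interior of an unbalanced square.

### 4.3 Planar networks

We place one unbalanced square at a random leaf of a tree. Moving it to another leaf changes few voltages, so a low-degree polynomial cannot be much larger at one location than at the others.

*Proof of Theorem 4.1(1).* For each node of a complete binary tree of depth $h$, take two squares, a *stem* and a *head* on top of it. Attach the bottoms of the children's stems to the left and right sides of the head. This gives a disc in which each vertex meets at most three squares.

Glue two copies of this disc along all boundary edges except the bottom of the root stem. The result is again a disc, with $O(2^h)$ squares. Its boundary has two edges and serves as the port.

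For a leaf $j$, follow the chain of $2(h+1)$ squares in the first copy from the port to the head of $j$. Label the edges crossed by $\pm1$ and all other edges by $0$, with signs chosen so that only the last head is unbalanced. Call this labeling $\lambda^j$.

Rotate each voltage of $V(\lambda^j)$, except $V_0$, by an independent uniform angle in $[-\gamma/4,\gamma/4]$. Let $\mathbb E_j$ be the resulting expectation, and put
$$\Phi=2^{-h}\sum_j\mathbb E_j .$$
In every outcome, $V_0=1$ and the angles on $C$ lie in $[-\gamma,\gamma]$ and sum to $2\pi$. Hence $\sigma\ge2\pi-m\gamma^3$. It remains to show that $\Phi\in\mathcal R_d$.

Let $P$ be certified by $W$, with $|W|\le d$. Call a leaf *bad* if its head in the first copy meets $W$, and *good* otherwise. These heads are disjoint, so at most $d$ leaves are bad. For a good leaf $j$, the voltages on $W$ are always admissible, so $P\ge0$ on the support of $\mathbb E_j$.

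Let $i$ be bad and $j$ good. The profiles $V(\lambda^i)$ and $V(\lambda^j)$ differ on at most $k=4(h+1)(r+1)^2$ buses, and bus $0$ is not among them. The other voltages have the same law under $\mathbb E_i$ and $\mathbb E_j$. Condition on them and apply Proposition 4.2 to the remaining variables. Since $\|\cdot\|$ bounds the supremum, we obtain
$$|\mathbb E_iP|\le\Gamma\,\mathbb E_jP,\qquad\Gamma=N(k,2d)(60/\gamma)^{8d}.$$
Consequently $\Phi(P)\ge0$ as soon as $2^h-d\ge d\Gamma$.

Take $h=\kappa d$ with $\kappa$ an integer. Since $N(k,2d)\le(e(k+d)/d)^{2d}$, we have $\Gamma\le(K_r\kappa)^{2d}$, where $K_r$ depends only on $r$. The required inequality thus holds for all $d\ge2$ once $\kappa$ is large in terms of $r$. By Proposition 4.1, $\Phi$ is a vortex of order $d$ on $O(r^22^{\kappa d})$ buses. ∎

A vortex has $\Phi(\sigma)\ge2\pi-\eta$. By the proof of Proposition 4.3, for every $\theta$ it violates some envelope on $C$ by at least $(2\pi-2\eta)/m$. This amount is independent of $d$, so the planar bound in Corollary 3.1 is tight.

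### 4.4 General networks

By Theorem 3.1, a vortex of order $d$ requires filling area exponential in $d$. We achieve this with polynomially many buses by using rings $R_0,\dots,R_M$ in which each $R_k$ is homologous to $2R_{k+1}$. The ring $R_0$ contains the port, and $R_M$ is trivial.

Winding number $1$ on $R_0$ would force winding number $2^{-k}$ on $R_k$. The relaxation could reject this in two ways. It could notice that the winding numbers are fractional, which we prevent by encoding them as flows on an expander. It could also notice the discrepancy $2^{-M}$ at the last ring, but Proposition 4.2 lets us absorb an error that small. The construction uses $O(d\log d)$ cylinders with $O(d^2)$ squares each. Appendix B gives the full proof of Theorem 4.1(2).

## 5 Spatial Branch-and-Cut

As in [2], consider branching on the line variables $c_{ij}$ and $s_{ij}$. We allow any branching points, and any bound tightening that removes no feasible point. The leaves are then boxes that cover the feasible set. At each leaf we allow the bound of $\mathcal R_d$, with that leaf's bounds included in the definition of admissibility.

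**Theorem 5.1.** *Take $t$ copies of either instance from Theorem 4.1, and join their buses $0$ by a path of $t-1$ lines. Then $z_{\rm AT}\ge(1-\epsilon)z_{\rm OPF}$ at the root. Every branch-and-cut tree based on $\mathcal R_d$ that proves the bound $z_{\rm OPF}/2$ has at least $(4/3)^{t/4}$ leaves.*

*Proof.* The new lines join buses of equal price, so the cost is the sum of the costs of the copies. Proposition 4.3 gives $(2\pi-\eta)t\le z_{\rm AT}\le z_{\rm OPF}\le2\pi t$.

Draw every phase independently and uniformly from $\{0,\gamma\}$, and then rotate each copy so that its bus $0$ has phase zero. This gives a random feasible point. Each line inside a copy takes each of the angles $-\gamma,0,\gamma$ with probability at least $1/4$.

Say that a leaf *restricts* a copy if, on some line of that copy, its box omits part of the arc $\{(\cos\theta,\sin\theta):|\theta|\le\gamma\}$. The box must then omit one of the three angles above, because their bounding box contains the arc. A leaf restricting $j$ copies therefore contains the random point with probability at most $(3/4)^j$.

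Suppose such a leaf contains an outcome $V$. On each restricted copy, take evaluation at $V$. On each other copy, take a vortex. The tensor product of these functionals is feasible for the leaf's relaxation. To see this, fix $W$, decompose each factor as in Definition 4.1, and multiply the decompositions. Nonnegativity on squares is preserved, since Kronecker products of positive semidefinite matrices are positive semidefinite. In every term, each bus $0$ lying in $W$ has voltage $1$. So the joining lines inside $W$ have angle zero, as they do at $V$.

The leaf's bound is thus at most $j(2\pi+\eta)+(t-j)\eta=2\pi j+\eta t$. Reaching $z_{\rm OPF}/2$ requires $j\ge t/4$. Every leaf therefore has probability at most $(3/4)^{t/4}$, and the leaves cover all outcomes. ∎

In the planar construction bus $0$ lies on the outer face, so the joined network is still planar with 4-cycles as bounded faces. For fixed $d$, the tree then has $2^{\Omega(n)}$ leaves. The general construction gives $\exp\big(\Omega(n/(d^3\log d))\big)$ leaves.

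## 6 Conclusion

On tiled networks, the minor and arctangent conditions define the same feasible set, but their convexifications can differ almost completely. Recovering the envelopes from the minors takes logarithmic order on planar networks with short faces and can take polynomial order in general. Branching does not remove the difference efficiently. This gives a theoretical reason to keep the angle variables even when strong algebraic cuts are available.

Our instances are worst-case constructions, and we make no claim about typical grids. For general tiled networks of bounded degree, the worst-case order lies between $\Omega((n/\log n)^{1/3})$ and $O(n)$. Determining its exponent remains open.

## Appendix A. Proof of Proposition 4.2

Rotations preserve $\|P\|$, so we may assume that each interval is $[-\tau,\tau]$ with $\tau=\gamma/4$. Orthonormalize $1,v,v^{-1},v^2,v^{-2},\dots$ on this arc to obtain $q_0=1,q_1,q_{-1},\dots$, where $\deg q_j\le|j|$.

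Fix $j\ne0$ and put $\nu=2|j|$. Since $\mathbb E|q_j|\le1$, averaging over shifts gives points $v_0,\dots,v_\nu$ on the arc, with angular spacing $2\tau/(\nu+1)$, such that $\sum_l|q_j(v_l)|\le\nu+1$. They satisfy $|v_l-v_{l'}|\ge4\tau|l-l'|/(\pi(\nu+1))$. The $l$-th Lagrange polynomial therefore has norm at most
$$\frac{2^\nu}{l!\,(\nu-l)!}\left(\frac{\pi(\nu+1)}{4\tau}\right)^{\nu}\le\left(\frac\pi\tau\right)^\nu\frac{(\nu+1)^\nu}{\nu!}\le\left(\frac{\pi e}{\tau}\right)^\nu .$$
Interpolating $v^{|j|}q_j$ and using $\nu+1\le3^{\nu/2}$ gives $\|q_j\|\le(15/\tau)^{2|j|}$.

Now expand $P$ in the orthonormal products $q_a=\prod_iq_{a_i}(V_i)$ with $|a|_1\le D$. There are at most $N(k,D)$ of them. Each has norm, and hence supremum, at most $(15/\tau)^{2D}$. Each coefficient is therefore at most $(15/\tau)^{2D}\,\mathbb E|P|$ in modulus. Summing proves the claim. ∎

## Appendix B. Proof of Theorem 4.1(2)

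A vortex restricts to a vortex of any lower order, so we may assume that $d$ is large.

There is an absolute constant $0<\beta\le1$ such that, for every large even $\ell$, some 3-regular graph on $U=\{1,\dots,\ell\}$ has at least $\beta|X|$ edges leaving each set $X$ with $|X|\le\ell/2$ [16]. Let $\ell$ be the least even integer with $\ell\ge9000d/\beta$. Replace each edge by two opposite arcs, obtaining a set $E$ of $3\ell$ arcs. Write $\operatorname{div}$ for outflow minus inflow, and let $b$ be the indicator vector of vertex $1$.

Call $S\subseteq E$ *small* if $|S|\le\beta\ell/10$. After a small set is deleted, the weak components with at most $\ell/2$ vertices have total size at most $2|S|/\beta\le\ell/5$. So one component $G(S)$ has at least $4\ell/5$ vertices. If $S\subseteq S'$ are both small, then $G(S')\subseteq G(S)$.

For a large absolute constant $\kappa$ chosen at the end, put
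$$M=\lceil(\kappa+1)\ell\log_2\ell\rceil,\qquad Q=2^M,\qquad J=\ell^2.$$

### B.1 The complex

On disjoint graphs, take closed walks $R_0,\dots,R_M$ of length $\ell$:

- $R_0$ traverses the port and then goes out and back along a path.
- $R_k$ is a cycle for $0<k<M$.
- $R_M$ goes out and back along a path.

For $k<M$, let $R_k^+$ be $R_k$ followed by a trip out and back along a new path of $\ell/2$ edges. Take a cylindrical grid of circumference $2\ell$ with $4\ell+1$ layers of squares. Glue its first row of edges along $R_{k+1}$ traversed twice, and its last row along $R_k^+$.

The cylinders join the connected graphs in a chain, so the walks $R_k$ generate the first homology. There we have $R_k=2R_{k+1}$ and $R_M=0$, so the homology is trivial. The complex thus has the properties required in Section 4.2. Its network has $n=O(r^2M\ell^2)$ buses, which is $O(d^3\log d)$ for fixed $r$.

### B.2 The labels

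Identify $\mathbb Z_Q$ with $\{0,\dots,Q-1\}$. For $u\in\mathbb Z_Q^E$, let $y^k_e$ be the binary digit of $u_e$ of weight $2^k$, and put $y^k=0$ for $k<0$. Define $x^0=b$, $x^M=0$, and
$$x^k_v=\Big\lfloor\tfrac12+2^{-k}b_v-\sum_{j=1}^32^{-j}\operatorname{div}y^{k-j}(v)\Big\rfloor\in[-3,3],\qquad0<k<M.$$
Label the $v$-th step of $R_k$ by $x_v^k$, and all out-and-back paths by $0$. The first row of cylinder $k$ then carries $(x^{k+1},x^{k+1})$, and its last row carries $(x^k,0)$.

One layer can move an integer amount from one position of a row to another while keeping all its squares balanced. To do so, put that amount, with the appropriate sign, on the vertical edges between the two positions, and put $0$ on the other vertical edges.

In the first $\ell$ layers, move $x^{k+1}_v$ from position $\ell+v$ to position $v$. In the next $3\ell$ layers, move $y_e^k$ from the head of arc $e$ to its tail. In the last layer, label all vertical edges $0$.

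All labels lie in $[-9,9]$, and each depends on at most $24$ digits. The only squares that can be unbalanced are those at positions $v\le\ell$ of a last layer. Such a square is balanced exactly when
$$x^k_v=2x^{k+1}_v+\operatorname{div}y^k(v).\tag{6}$$
Write $V(u)$ for the resulting voltages. Each depends on at most $96$ digits.

**Proposition B.1.** *If $\operatorname{div}u(v)=b_v$ as integers, then (6) holds at $v$ for every $k$.*

*Proof.* The first three binary places of $u_e/2^k$ approximate its fractional part with error in $[0,1/8)$. Three arcs enter $v$ and three leave. Hence the integer $\operatorname{div}\lfloor u/2^k\rfloor(v)$ is within $3/8$ of $2^{-k}b_v-\sum_{j=1}^32^{-j}\operatorname{div}y^{k-j}(v)$, and so it equals $x^k_v$. This equality also holds for $k=0$ and $k=M$. Now use $\lfloor u/2^k\rfloor=2\lfloor u/2^{k+1}\rfloor+y^k$. ∎

### B.3 A nearly positive functional

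For $\alpha\in\mathbb Z_Q^E$, let $\chi_\alpha(u)=\exp(2\pi\mathrm i\,\alpha\cdot u/Q)$, and let $|\alpha_e|$ denote distance from $0$ in $\mathbb Z_Q$. For a function of $u$, let $\|\cdot\|$ be the sum of the moduli of its Fourier coefficients. This norm is submultiplicative.

The system $\operatorname{div}u\equiv b \pmod Q$ has no solution, but it becomes solvable after one equation is changed. For $o\in U$, let $\mathbb E_o$ average over the solutions of
$$\operatorname{div}u\equiv b-\mathbf 1_o\pmod Q.$$
Call $\alpha$ a *gradient* if $\alpha_e=F_{\mathrm{tail}(e)}-F_{\mathrm{head}(e)}$ for some $F\in\mathbb Z_Q^U$. By orthogonality of characters,
$$\mathbb E_o\chi_\alpha=\begin{cases}\exp\big(2\pi\mathrm i(F_1-F_o)/Q\big)&\text{if $\alpha$ is the gradient of }F,\\0&\text{if $\alpha$ is not a gradient.}\end{cases}\tag{7}$$

Let $S(\alpha)=\{e:|\alpha_e|>2J\}$. If this set is small, put $\Lambda\chi_\alpha=\mathbb E_o\chi_\alpha$, where $o$ is the least vertex of $G(S(\alpha))$. Otherwise put $\Lambda\chi_\alpha=0$. Extend $\Lambda$ linearly. It is real on real functions, since $S(-\alpha)=S(\alpha)$.

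For a gradient $\alpha$, the potential $F$ varies by at most $2J\ell$ on $G(S(\alpha))$. Therefore, for every $\alpha$,
$$|\Lambda\chi_\alpha-\mathbb E_o\chi_\alpha|\le\delta:=4\pi J\ell/Q\quad\text{if }S\supseteq S(\alpha)\text{ is small and }o\in G(S).\tag{8}$$

Put $q=288d$. Any set of at most $3q$ arcs is small.

**Proposition B.2.** *Suppose every frequency $\alpha$ of $\varphi$ has $|\alpha_e|>J$ on at most $q$ arcs. Then $\Lambda(|\varphi|^2)\ge-3\delta\|\varphi\|^2$.*

*Proof.* Partition the frequencies of $\varphi$ into classes modulo gradients. Pairs from different classes contribute zero to $\Lambda(|\varphi|^2)$. In each class, fix a member $\alpha_0$ and put $\omega_\alpha=\Lambda\chi_{\alpha-\alpha_0}$.

Given $\alpha,\alpha'$ in this class, let $S$ consist of the arcs on which one of $\alpha,\alpha',\alpha_0$ exceeds $J$. This set is small. For $o\in G(S)$, equation (7) gives
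$$\mathbb E_o\chi_{\alpha-\alpha'}=\mathbb E_o\chi_{\alpha-\alpha_0}\cdot\overline{\mathbb E_o\chi_{\alpha'-\alpha_0}} .$$
Three applications of (8) yield $|\Lambda\chi_{\alpha-\alpha'}-\omega_\alpha\overline{\omega_{\alpha'}}|\le3\delta$. Thus $\Lambda(|\varphi|^2)$ is within $3\delta\|\varphi\|^2$ of the sum over classes of $\big|\sum_\alpha\hat\varphi(\alpha)\omega_\alpha\big|^2$. ∎

To turn congruences into integer equations, we concentrate $u$ near $Q/2$. Set
$$D(u)=\prod_{e\in E}\Big(\frac{1-\exp(2\pi\mathrm iu_e/Q)}2\Big)^J,\qquad\text{so that}\qquad|D|^2=\prod_{e\in E}\sin^{2J}(\pi u_e/Q).$$
Both $D$ and $|D|^2$ have norm at most $1$, and all their frequencies satisfy $|\alpha_e|\le J$.

If $|u_e-Q/2|<Q/7$ on all arcs, then $|\operatorname{div}u(v)-b_v|<Q$ for every $v$. Consequently,
$$\operatorname{div}u(v)\equiv b_v\ (\mathrm{mod}\ Q)\ \text{ and }\ \operatorname{div}u(v)\ne b_v\quad\Longrightarrow\quad|D(u)|^2\le\zeta:=\cos^{2J}(\pi/7).\tag{9}$$

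From now on, $O(\cdot)$ hides absolute constants independent of $\kappa$, and $d$ is large in terms of $\kappa$ and $r$. In particular,
$$\delta,\zeta\le\ell^{-\kappa\ell},\qquad2M+2\le\ell^2,\qquad n\le\ell^4.$$

The average $\mathbb E_1$ is taken over a subgroup containing $(Q/2,\dots,Q/2)$. Translation by this element turns $|D|^2$ into $\prod_e\cos^{2J}(\pi u_e/Q)$. This function has nonnegative Fourier coefficients and constant term at least $(2J+1)^{-3\ell}$. By (7) and (8), for $\kappa\ge8$,
$$\Theta:=\Lambda(|D|^2)\ge(2J+1)^{-3\ell}-\delta\ge\ell^{-7\ell}.\tag{10}$$

We also need the Fourier norm of a digit. The digit of weight $2^k$ is the indicator of an interval in $\mathbb Z_{2^{k+1}}$, whose coefficient at $0<|j|\le2^k$ has modulus at most $1/(2|j|)$. So each digit and its complement have norm at most $M+1$. Expanding over digit patterns gives
$$\|\varphi\|\le(2M+2)^q=\ell^{O(\ell)}\quad\text{if }|\varphi|\le1\text{ and $\varphi$ depends on at most $q$ digits.}\tag{11}$$

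### B.4 The vortex

Let $\mathbb E$ be expectation with $V_0=1$ and all other phases independent and uniform on $[-\gamma/4,\gamma/4]$. Define
$$\Phi_0(P)=\frac{\Lambda\big(P(V(u))\,|D|^2\big)}{\Theta},\qquad\Phi=(1-\gamma)\Phi_0+\gamma\,\mathbb E .$$
Then $\Phi(1)=1$ and $\Phi(|V_0-1|^2)=0$. The voltages on $C$ do not depend on $u$, so $\Phi_0(\sigma)=r\sin(2\pi/r)\ge2\pi-m\gamma^3$. Also $\mathbb E\sigma=0$ by symmetry. It remains to show that $\Phi\in\mathcal R_d$.

Let $P$ be certified by $W$, with $|W|\le d$. Substitute $V_0=1$ into $P$ and keep the same name. This does not change $\Phi(P)$, and $P^w$ is still a sum of squares for every admissible $w$ consistent with $V_0=1$.

At most $96d$ digits determine the voltages on $W$. For each pattern $\xi$ of these digits, let $\mathbf 1_\xi$ be its indicator and let $w$ be the voltages it determines. We bound $\Lambda(\mathbf 1_\xi P(V(u))|D|^2)$ from below. For every monomial of degree at most $2d$, the function $\mathbf 1_\xi V(u)^a$ depends on at most $q$ digits.

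*Case 1: $w$ is admissible.* Write $P^w=\sum_ip_i^2$. Then
$$\mathbf 1_\xi P(V(u))|D|^2=\sum_i|\varphi_i|^2,\qquad\varphi_i=\mathbf 1_\xi\,p_i(V(u))\,D.$$
Each $\varphi_i$ satisfies the hypothesis of Proposition B.2, and (11) gives $\|\varphi_i\|\le\ell^{O(\ell)}\|p_i\|$. By Cauchy–Schwarz and Parseval, $\sum_i\|p_i\|^2$ is at most $N(n,d)$ times the constant coefficient of $P^w$. Hence $\sum_i\|p_i\|^2\le\ell^{O(\ell)}\|P\|$. The contribution of $\xi$ is therefore at least $-\delta\,\ell^{O(\ell)}\|P\|$.

*Case 2: $w$ is not admissible.* Some fixed line violates its bound for every $u$ with pattern $\xi$. It runs through the interior of a unique square, which must be unbalanced for all these $u$. This square lies at some position $v\le\ell$ of a last layer. By Proposition B.1, $\operatorname{div}u(v)\ne b_v$ whenever $\mathbf 1_\xi(u)=1$.

For a monomial $V^a$ of $P$, put $\varphi=\mathbf 1_\xi V(u)^a|D|^2$. Let $S$ be the set of at most $q$ arcs on which $\mathbf 1_\xi V(u)^a$ depends, and choose $o\in G(S)\setminus\{v\}$. By (8) and (11),
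$$|\Lambda\varphi-\mathbb E_o\varphi|\le\delta\,\ell^{O(\ell)}.$$
Under $\mathbb E_o$ the congruence at $v$ holds, so (9) gives $|\mathbb E_o\varphi|\le\zeta$. The contribution of $\xi$ is therefore at least $-(\delta\,\ell^{O(\ell)}+\zeta)\|P\|$.

Summing over at most $2^{96d}$ patterns and using (10), we obtain
$$\Phi_0(P)\ge-\ell^{(K_1-\kappa)\ell}\|P\|$$
for an absolute constant $K_1$.

On the other hand, $\mathbb E$ is supported on feasible voltages with $V_0=1$, where $P\ge0$. Proposition 4.2 gives
$$\gamma\,\mathbb EP\ge\frac{\gamma\,\|P\|}{N(n,2d)(60/\gamma)^{8d}}\ge\ell^{-K_2\ell}\|P\|$$
for an absolute constant $K_2$. Choosing $\kappa\ge\max\{8,K_1+K_2\}$ makes $\Phi(P)\ge0$. By Proposition 4.1, $\Phi$ is a vortex of order $d$. ∎
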